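\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Two-sided Berry-Ess\'een bounds for parameter estimation of general infinitely divisible processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We find the exact order of the error in the normal approximation of the empirical second moment of an infinitely divisible sequence. For every centered sequence of this kind with finite variance, and every sample size, the Wasserstein distance is comparable, with absolute constants and after capping at $1$, to an explicit sum of terms measuring bias, variance, memory, skewness and jumps. Neither stationarity, nor decay of correlations, nor any higher moment is assumed. A similar formula holds for the Kolmogorov distance, and for symmetric sequences it needs no moment at all. This turns the Gaussian upper bound of Douissi, Es-Sebaiy and Viens into a two-sided estimate on a much larger class, and gives a necessary and sufficient condition for asymptotic normality. We deduce the exact rate for long-memory Ornstein-Uhlenbeck processes with $H<3/4$, driven by any fractional L\'evy process with four moments.

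\medskip
\noindent\textbf{Key words}: Berry-Esseen; lower bounds; infinitely divisible process; Poisson space; parameter estimation; fractional L\'evy process; long memory.

\section{Introduction}

The subject of this paper is the estimator $\hat f_n=n^{-1}\sum_{i\le n}X_i^2$ of the asymptotic variance $f$ of a centered sequence $X$, which need not be stationary and may have long memory. We determine, up to constant factors, the distance between
\[
Z_n:=\frac{\sqrt n}{\sigma}(\hat f_n-f)
\]
and a standard normal variable $N$, when $X$ is infinitely divisible. This class contains all Gaussian sequences, and all sequences of integrals of deterministic kernels against a L\'evy noise.

Our starting point is the main theorem of Douissi, Es-Sebaiy and Viens \cite[Theorem 6]{DEV}. Write $A_n=E\hat f_n$ and $v_n=n\Var\hat f_n$. They prove that if $X$ is Gaussian, $v_n\to\sigma^2>0$, and $|E[X_iX_j]|\le C(1+|i-j|)^{-\beta}$ with $\beta>1/2$, then
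\begin{equation}\label{old}
d_W(Z_n,N)\le C\big(\sqrt n|A_n-f|+|v_n-\sigma^2|\big)+C\begin{cases}n^{3/2-3\beta}&\text{if }\beta<2/3,\\ n^{-1/2}(\log n)^2&\text{if }\beta=2/3,\\ n^{-1/2}&\text{if }\beta>2/3.\end{cases}
\end{equation}
This leaves open whether the three sources of error can compensate one another, and what replaces them when the noise has jumps.

The proof of (\ref{old}) rests on the optimal fourth moment theorem \cite{NP,BBNP}. That theorem is two-sided for standardized variables in a Wiener chaos, and for quadratic variations it reduces to a third moment theorem \cite{NV}. It has since been refined into local and Edgeworth expansions \cite{ENP,MPS}. Further upper bounds for second moment estimators of Gaussian processes are in \cite{DEKN,Tang,EC}. Outside the Gaussian setting, the closest results we know concern quadratic forms in i.i.d.\ variables: G\"otze and Tikhomirov \cite{GT} approximate them by Gaussian polynomials under six moments, and \cite{GTY,PS} contain related bounds. On Poisson space, upper bounds are given in \cite{PSTU,DP,Zheng}; on a fixed chaos the last two are of the order of the square root of the fourth cumulant. Two-sided bounds in terms of truncated moments are classical for sums of independent variables \cite{HB}, and they are the model for our statement.

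Our main result, Theorem \ref{main}, improves on (\ref{old}) in three ways.
\begin{enumerate}
\item The bound is two-sided, for every $n$, $f$ and $\sigma$.
\begin{enumerate}
\item Its terms never cancel, and there is no remainder term.
\item Their convergence to $0$ is therefore necessary and sufficient for asymptotic normality, under a mild centering condition.
\end{enumerate}
\item Gaussianity and the hypotheses on the covariance are removed.
\begin{enumerate}
\item The estimator need not have a third cumulant, or even a variance.
\item Exactly two new effects appear, due to skewness and to the size of the jumps.
\end{enumerate}
\item The rates in examples are exact.
\begin{enumerate}
\item Already in the Gaussian case, $(\log n)^2$ in (\ref{old}) becomes $\log n$, which is sharp.
\item For the model of Section 4, a skewed noise rules out the rate $n^{-1/2}$ as soon as $H>1/2$. With Gaussian noise and exact standardization, that rate persists for all $H<2/3$.
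\end{enumerate}
\end{enumerate}
The Gaussian case of the theorem is a modest step from \cite{NP}; the work lies in the case with jumps. The constants in the lower bounds come from a compactness argument and are not explicit.

Several ideas in the proofs are borrowed. The differential equation for the characteristic function is Tikhomirov's method \cite{Tik}. Conditioning on all but a small part of the noise, and expanding in the remaining quadratic term, comes from the theory of $U$-statistics \cite{BGZ}. We use it as a noise sensitivity estimate in the sense of \cite{BKS}. The lower bound exploits the classical fact that jumps create tails heavier than Gaussian ones \cite[\S26]{Sato}.

Section 2 gathers tools. Section 3 states the main theorem and derives it from a proposition on vectors with bounded jumps. Section 4 treats Ornstein-Uhlenbeck processes. The proposition is proved in the Appendix.

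\section{Preliminaries, and elements of analysis on Poisson space}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. Constants never depend on the dimension. The Kolmogorov, Wasserstein and total variation distances are $d_K$, $d_W$ and $d_{TV}$. The first two are the $L^\infty$ and $L^1$ norms of the difference of distribution functions. For each of the three, the triangle inequality through $b+wN$ gives
\begin{equation}\label{affine}
d(b+wF,N)\le 2d(F,N)+C(|b|+|w^2-1|),\qquad 1/2\le w\le2.
\end{equation}

\subsection{A smoothing lemma}

We use the Carlson-Beurling inequality $\|u\|_{L^1}^2\le C\|\hat u\|_{L^2}\|\hat u'\|_{L^2}$, which follows from the Cauchy-Schwarz inequality and Plancherel's theorem.

\begin{lemma}\label{smooth}
Let $F$ have mean $0$, variance $1$ and characteristic function $\phi$, and let $L>0$. Suppose that
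\begin{align}
|\phi'(t)+t\phi(t)|&\le C_0Lt^2(1+t)^{-4}&&\text{for }0\le t\le2L^{-1/30},\label{low}\\
|\phi(t)|+|\phi'(t)|^2&\le C_0t^{1/4}L^{4/3}&&\text{for }L^{-1/30}\le t\le c_0/L.\label{high}
\end{align}
Then $d_K(F,N)+d_W(F,N)\le CL$, where $C$ depends only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
Both distances are at most $2$, so we may take $L$ small. Put $t_0=L^{-1/30}$, $t_1=c_0/L$ and $D(t)=\phi(t)-e^{-t^2/2}$. Since $D(t)=\int_0^te^{(x^2-t^2)/2}(\phi'(x)+x\phi(x))\,dx$, we have for $|t|\le2t_0$
\begin{equation}\label{D}
|D(t)|\le CL|t|^3(1+|t|)^{-6},\qquad |D'(t)|\le CLt^2(1+|t|)^{-4}.
\end{equation}
As $t_0^{-40}=L^{4/3}$, the function $D$ also satisfies (\ref{high}), with another constant. Esseen's inequality gives $d_K(F,N)\le C\int_0^{t_1}|D(t)|\,dt/t+C/t_1\le CL$.

Let $\zeta$ be an independent integrable variable whose characteristic function $\psi$ is smooth and supported in $[-1,1]$. Let $u$ be the difference of the distribution functions of $F+\zeta/t_1$ and $N+\zeta/t_1$. Then $d_W(F,N)\le\|u\|_{L^1}+CL$ and $\hat u(t)=i\psi(t/t_1)D(t)/t$. With a smooth cutoff, write $\hat u=\hat u_1+\hat u_2$, where the two terms are supported in $\{|t|\le2t_0\}$ and $\{|t|\ge t_0\}$ respectively. By (\ref{D}), $\hat u_1$ and $\hat u_1'$ have $L^2$ norms at most $CL$. By (\ref{high}), $|\hat u_2|\le CL^{4/3}|t|^{-3/4}$ and $|\hat u_2'|\le CL^{2/3}|t|^{-7/8}$. The Carlson-Beurling inequality gives $\|u_1\|_{L^1}+\|u_2\|_{L^1}\le CL$.
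\end{proof}

\subsection{Infinitely divisible vectors}

An infinitely divisible vector $Y$ is described by a drift, a Gaussian covariance $\Gamma$ and a L\'evy measure $\nu$; see \cite{Sato}. When they exist, its covariance is $\Sigma=\Gamma+\int yy^\top d\nu$, and its cumulants of order at least $3$ are the moments of $\nu$. Suppose that $Y$ is centered with four moments, and let $m=E[|Y|^2Y]=\int|y|^2y\,d\nu$. Then, for every vector $a$,
\begin{equation}\label{var}
\Var|a+Y|^2=2\tr\Sigma^2+\int|y|^4d\nu+4\ip am+4\ip a{\Sigma a},\qquad |m|^2\le\|\Sigma\|\int|y|^4d\nu .
\end{equation}

\subsection{Elements of analysis on Poisson space}

Let $\eta$ be a Poisson process on $\R^n$ with a finite intensity $\nu$ supported in $\{|y|\le3\}$. Let $Y=\sum_{y\in\eta}y-\int y\,d\nu$ be its compensated sum, with covariance $\Sigma$. The first two items below are standard; see \cite[Chapters 4, 18 and 20]{LP}.

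\begin{itemize}
\item \textbf{Integration by parts.} Mecke's formula gives $E\ip Y{u(Y)}=E\int\ip y{u(Y+y)-u(Y)}d\nu$ for $u$ of polynomial growth. Taking $u(x)=(w+Ax)h(x)$, with a vector $w$ and a matrix $A$, we get
\begin{multline}\label{ibp}
E\big[(\ip wY+\ip{AY}Y-\tr A\Sigma)\,h(Y)\big]\\=E\int\ip y{w+Ay+AY}\big(h(Y+y)-h(Y)\big)\,\nu(dy).
\end{multline}

\item \textbf{The chaos expansion.} A square integrable functional of $\eta$ has an orthogonal expansion $G=\sum_{k\ge0}G_k$. Let $Q$ be a polynomial of degree at most $q$ in sums $\sum_{y\in\eta}u(y)$ with $u$ bounded. Then $Q_k=0$ for $k>q$. If $\eta'$ is obtained by deleting each point independently with probability $p$, then $E|E[G|\eta']|^2=\sum_k(1-p)^kE|G_k|^2$. Hence
\begin{equation}\label{noise}
|E[QG]|^2\le(1-p)^{-q}\,E|Q|^2\;E\big|E[G|\eta']\big|^2 .
\end{equation}
For $G=\exp(i\sum_{y\in\eta}u(y))$ one has $E|G_k|^2=e^{-\lambda}\lambda^k/k!$ with $\lambda=\int|e^{iu}-1|^2d\nu$. In that case
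\begin{equation}\label{expo}
|E[QG]|^2\le2^qe^{-\lambda/2}E|Q|^2 .
\end{equation}

\item \textbf{Moments of seminorms.} For a seminorm $\cN$ on $\R^n$ and $q\ge2$,
\begin{equation}\label{ros}
E\,\cN(Y)^q\le C_q\Big((E\,\cN(Y))^q+\int\cN(y)^q\,d\nu\Big).
\end{equation}
This is Hoffmann-J\o rgensen's inequality \cite[Theorem 6.20]{LT}, applied to $Y$ written as a sum of $k$ i.i.d.\ vectors, with $k\to\infty$.

\item \textbf{Concentration.} If moreover $\cN(y)\le r|y|$ for all $y$, then for $x>0$
\begin{equation}\label{tal}
\PP\Big(\cN(Y)>2E\,\cN(Y)+Cr\big(\sqrt{\|\Sigma\|x}+x\big)\Big)\le e^{-x}.
\end{equation}
This is the Poisson form of Talagrand's inequality \cite[Corollary 2]{RB}. Indeed, $\cN$ is a countable supremum of linear forms which are bounded by $3r$ on the support of $\nu$ and have squared $L^2(\nu)$ norm at most $r^2\|\Sigma\|$.
\end{itemize}

\section{General context}

Fix $n\ge1$, $f\in\R$ and $\sigma>0$, and put $s=\sigma\sqrt n$. Throughout, $\X_n=(X_1,\dots,X_n)$ is infinitely divisible, with Gaussian covariance $\Gamma_n$ and L\'evy measure $\nu_n$. Thus $Z_n=(|\X_n|^2-nf)/s$. We truncate the jumps at the scale of $Z_n$ and set
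\[
\Sigma_n=\Gamma_n+\int_{|y|^2\le s}yy^\top d\nu_n,\qquad m_n=\int_{|y|^2\le s}|y|^2y\,d\nu_n,
\]
\[
A_n^*=\frac1n\tr\Sigma_n,\qquad v_n^*=\frac1n\Big(2\tr\Sigma_n^2+\int_{|y|^2\le s}|y|^4d\nu_n\Big).
\]
The rate of convergence is governed by
\begin{align*}
\cE_n&:=\frac{\sqrt n}\sigma|A_n^*-f|+\Big|\frac{v_n^*}{\sigma^2}-1\Big|+\frac{\tr\Sigma_n^3}{s^3}+\frac{|m_n|^2}{s^3}+\int\Big(1\wedge\frac{|y|^6}{s^3}\Big)d\nu_n,\\
\cT_n&:=\frac1s\int_{|y|^2>s}|y|^2d\nu_n .
\end{align*}
For the Kolmogorov distance we need a centering condition, in which $K\ge1$.

\begin{itemize}
\item[$(\mathcal C_K)$] Either $\X_n$ and $-\X_n$ have the same law, or $E\X_n=0$ and $\big\|\int_{|y|^2>s}yy^\top d\nu_n\big\|\le Ks$.
\end{itemize}

Some comments on these definitions follow.
\begin{itemize}
\item The five terms of $\cE_n$ measure bias, variance, memory, skewness and jumps. They are always finite.
\item If $X$ is centered Gaussian, then $A_n^*=A_n$, $v_n^*=v_n$, and $\Sigma_n$ is the covariance matrix. Only the first three terms remain, and they correspond to those of (\ref{old}).
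\item A centered vector whose covariance matrix has norm at most $K\sigma\sqrt n$ satisfies $(\mathcal C_K)$. This is so, with $K$ independent of $n$, if $v_n$ is bounded, or if $|E[X_iX_j]|\le C(1+|i-j|)^{-1/2}$.
\end{itemize}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If $\X_n$ is centered with finite variance, then, with absolute constants,
\[
1\wedge d_W(Z_n,N)\asymp1\wedge(\cE_n+\cT_n).
\]
\item[(b)] If $(\mathcal C_K)$ holds, then, with constants depending only on $K$,
\[
d_K(Z_n,N)\asymp1\wedge\cE_n .
\]
\item[(c)] If $\X_n$ is centered Gaussian, then also $d_{TV}(Z_n,N)\asymp1\wedge\cE_n$, with absolute constants.
\end{enumerate}
In particular, if $(\mathcal C_K)$ holds for all $n$, then $\sqrt n(\hat f_n-f)$ converges in law to $\sigma N$ if and only if $\cE_n\to0$.
\end{theorem}

\begin{remark}
Mean zero alone is not enough in (b), because rare large jumps can hide a drift. Take $n=\sigma=1$, $f=a^2$ and $X_1=a+N/(2a)-a^2M$, where $M$ is an independent Poisson variable with mean $1/a$. As $a\to\infty$, $Z_1$ converges in law to $N$, while $v_1^*\to0$.
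\end{remark}

\subsection{Reduction to bounded jumps}

\begin{proposition}\label{bounded}
Let $Y$ be a centered infinitely divisible vector with covariance $\Sigma$ and L\'evy measure $\nu$ supported in $\{|y|\le2\}$, and let $m=\int|y|^2y\,d\nu$. Let $a$ be a vector such that $F=|a+Y|^2-E|a+Y|^2$ has variance $1$. Put
\[
L=\tr\Sigma^3+|m|^2+\int|y|^6d\nu+|a|^6,\qquad \kappa=E[F^3].
\]
Then, with an absolute constant $C$,
\begin{gather}
d_K(F,N)+d_W(F,N)\le CL,\label{P1}\\
L-C|a|L^{5/6}\le\kappa\le CL,\label{P2}\\
\big|e^{t^2/2}Ee^{itF}-1+i\kappa t^3/6\big|\le C(L+L^{7/6})|t|^{7/2}\qquad(|t|\le1).\label{P3}
\end{gather}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

To prove Theorem \ref{main}, we divide $\X_n$ by $\sqrt s$ and drop the index $n$. Then $Z=|\X|^2-\tau$ with $\tau=nf/s$, and the truncation level is $1$. By the L\'evy-It\^o decomposition,
\[
\X=a+Y+S.
\]
Here $Y$ is centered, with covariance $\Sigma$ and jumps of norm at most $1$, and $S$ is the sum of the larger jumps, independent of $Y$. Put
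\[
\gamma=\nu(|y|>1),\quad b=\tr\Sigma-\tau,\quad\delta=\Var|Y|^2-1,\quad L_0=\tr\Sigma^3+|m|^2+\int_{|y|\le1}|y|^6d\nu,
\]
so that $\cE=|b|+|\delta|+L_0+\gamma>0$. In the symmetric case $a=0$. In the centered case $a=-\int_{|y|>1}y\,d\nu$, and $(\mathcal C_K)$ holds with $K=1\vee\cT$. By the Cauchy-Schwarz inequality, $(\mathcal C_K)$ implies
\begin{equation}\label{drift}
|a|^2\le K\gamma .
\end{equation}
The variable $Z_0=|a+Y|^2-\tau$ has mean $b'$ and variance $w^2=1+\delta'$, where by (\ref{var})
\begin{equation}\label{prime}
b'=b+|a|^2,\qquad\delta'=\delta+4\ip am+4\ip a{\Sigma a}.
\end{equation}
When $w\ge1/2$ we write $Z_0=b'+wF$. Proposition \ref{bounded} applies to $(a,Y)/\sqrt w$, with $L=(L_0+|a|^6)/w^3$. Constants in the next two subsections may depend on $K$.

\subsection{Upper bounds}

We may assume that $\cE$ is small. In case (a) we may also assume $\cT\le1$, so that $K=1$. By (\ref{drift}) and (\ref{prime}), $|b'|+|\delta'|+L\le C\cE$. Then (\ref{P1}) and (\ref{affine}) give
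\[
d_K(Z_0,N)+d_W(Z_0,N)\le C\cE.
\]
Since $\PP(Z\ne Z_0)\le\gamma$, the upper bound in (b) follows. For (a), note that $|a|\le E|S|\le\cT$ and $E|S|^2=\cT+|a|^2$. Therefore
\[
E|Z-Z_0|\le E|S|^2+2E|S|\,\big(|a|+\|\Sigma\|^{1/2}\big)\le C\cT .
\]

In case (c), $F=\sum_j\lambda_j(N_j^2-1)$ with independent standard normal $N_j$. Here $2\sum\lambda_j^2=1$, $\sum\lambda_j^3=L$, and $0\le\lambda_j\le1/8$ because $L$ is small. The characteristic function $\phi$ of $F$ satisfies
\[
\phi'(t)+t\phi(t)=-\phi(t)\sum_j\frac{4it^2\lambda_j^3}{1-2it\lambda_j},\qquad|\phi(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le\Big(1+\frac{t^2}{16}\Big)^{-8},
\]
the last step by concavity of the logarithm. So (\ref{D}) holds for all $t$. The Carlson-Beurling inequality, applied to the difference of the densities, gives $d_{TV}(F,N)\le CL$. We conclude with (\ref{affine}). \qed

\subsection{Lower bounds}

We begin with a qualitative statement. In it, and in the next lemma, we consider sequences of pairs $(\X,\tau)$ of arbitrary dimensions, and omit the index of the sequence.

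\begin{lemma}\label{qual}
Suppose that $(\mathcal C_K)$ holds along a sequence, with $K$ fixed, and that $Z$ converges in law to $N$. Then $\cE\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\gamma\to0$.} Otherwise $\gamma\ge\gamma_0$ along a subsequence, for some $0<\gamma_0\le1/(64K)$. We split off the fraction $\gamma_0/\gamma$ of the large jumps:
\[
\X=\X'+J_1+\dots+J_M,\qquad \X'=Y+S'.
\]
Here $M$ is Poisson with mean $\gamma_0$, the $J_i$ have law $\gamma^{-1}\nu|_{\{|y|>1\}}$, and $S'$ is $a$ plus the remaining large jumps. All of $Y,S',M,J_1,J_2,\dots$ are independent.

We claim that, for some $c_1=c_1(K)>0$ and all unit vectors $e$,
\begin{equation}\label{half}
\PP(\ip{\X'}e\ge-3/8)\ge c_1.
\end{equation}
This is clear in the symmetric case. In the centered case, $|ES'|\le\sqrt{K\gamma_0}\le1/8$ and $\Var\ip{S'}e\le K$. Cantelli's inequality gives $\PP(\ip{S'}e\ge-1/4)\ge c$. It remains to show that $\zeta=\ip Ye$ satisfies $\PP(\zeta\ge-1/8)\ge c$. If $E\zeta^2\le1$, this is again Cantelli's inequality. If not, then $E\zeta^4\le3(E\zeta^2)^2+E\zeta^2\le4(E\zeta^2)^2$, and by H\"older's inequality
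\[
\PP(\zeta>0)\ge\frac{(E|\zeta|)^2}{4E\zeta^2}\ge\frac{(E\zeta^2)^2}{4E\zeta^4}\ge\frac1{16}.
\]

Fix an integer $k$. Put $\alpha_i=|J_i|^2+2\ip{\X'}{J_i}$ and $I_+=\{i\le k:\alpha_i\ge1/4\}$. Since $|J_i|>1$, (\ref{half}) gives $E|I_+|\ge c_1k$. For $I\subset\{1,\dots,k\}$, let
\[
Z_I=\Big|\X'+\sum_{i\in I}J_i\Big|^2-\tau=Z_\emptyset+\sum_{i\in I}\alpha_i+\sum_{i,l\in I,\ i\ne l}\ip{J_i}{J_l}.
\]
If $\bar Z$ is the average of $Z_I$ over all subsets $I$ of $I_+$, then
\[
\tfrac14|I_+|\le\sum_{i\in I_+}\alpha_i=4\bar Z-Z_{I_+}-3Z_\emptyset\le8\max_I|Z_I|.
\]
For each fixed $I$, the law of $Z_I$ is that of $Z$ given $M=|I|$, and this event has probability at least $\gamma_0^k/(3\,k!)$. A union bound yields
\[
c_1\le32k^{-1/4}+\PP\big(\max_I|Z_I|>k^{3/4}\big)\le32k^{-1/4}+3\,(2/\gamma_0)^k\,k!\;\PP(|Z|>k^{3/4}).
\]
Along the sequence, the last probability tends to $\PP(|N|>k^{3/4})\le e^{-k^{3/2}/2}$. For large $k$ this is a contradiction.

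\emph{Step 2.} By Step 1 and (\ref{drift}), $a\to0$ and $Z_0$ converges in law to $N$. Fatou's lemma, applied to the difference of two independent copies of $Z_0$, gives $\liminf w\ge1$. Let $v=\Var|Y|^2$. By (\ref{var}), $\|\Sigma\|\le\sqrt v$, so $|w-\sqrt v|\le2|a|v^{1/4}$ and $\sqrt v/w\to1$. Also by (\ref{var}), $L_0\le2v^{3/2}+v$. Hence $L$ is bounded.

From any subsequence, extract one along which $\kappa\to\kappa_\infty$ and $F$ converges in law to some $F_\infty$. Inequality (\ref{P3}) passes to the limit:
\[
e^{t^2/2}Ee^{itF_\infty}=1-i\kappa_\infty t^3/6+O(|t|^{7/2}).
\]
Thus $F_\infty$ has mean $0$ and variance $1$. Since $b'+wF$ converges in law to $N$, the convergence of types theorem shows that $b'\to0$, $w\to1$, and $F_\infty$ is standard normal. Then $\kappa_\infty=0$, and $L\to0$ by (\ref{P2}). With (\ref{prime}), this gives $\cE\to0$.
\end{proof}

\begin{lemma}\label{quant}
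Under $(\mathcal C_K)$, we have $d:=\min\{d_K(Z,N),d_W(Z,N)\}\ge c\,(1\wedge\cE)$.
\end{lemma}

\begin{proof}
If not, there is a sequence with $d=o(1\wedge\cE)$. By Lemma \ref{qual}, $\cE\to0$. Let $J$ be independent of $Y$, with law $\gamma^{-1}\nu|_{\{|y|>1\}}$; if $\gamma=0$, let $J$ be a fixed unit vector. Along a subsequence,
\[
(\gamma,b',\delta',\kappa)/\cE\to(\beta_0,\beta_1,\beta_2,\beta_3),
\]
and $|J|^2$ converges in law in $[1,\infty]$. Let $\rho$ be the restriction of the limit law to $[1,\infty)$. Since $|a|L^{5/6}=O(\cE^{4/3})$, (\ref{P2}) gives
\begin{equation}\label{b3}
\beta_3\ge\limsup L_0/\cE\ge0 .
\end{equation}

Let $\vartheta$ be smooth with support in $(-1/2,1/2)$, and put $h(x)=\int\vartheta(t)e^{t^2/2+itx}dt$. This is a Schwartz function, so $|Eh(Z)-Eh(N)|\le C_hd=o(\cE)$. Conditioning on the number of large jumps,
\[
Eh(Z)=Eh(Z_0)+\gamma\Big(Eh\big(Z_0+|J|^2+2\ip J{a+Y}\big)-Eh(Z_0)\Big)+O(\gamma^2).
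\]
The ratio $\ip J{a+Y}/|J|^2$ has second moment at most $|a|^2+\|\Sigma\|\to0$. Hence the factor multiplying $\gamma$ tends to
\[
\int Eh(N+x)\,\rho(dx)-Eh(N)=\int\vartheta(t)(\hat\rho(t)-1)\,dt,\qquad\hat\rho(t)=\int e^{itx}\rho(dx).
\]
On the other hand, by (\ref{P3}), uniformly for $|t|\le1/2$,
\begin{align*}
e^{t^2/2}Ee^{itZ_0}&=e^{ib't-\delta't^2/2}\,e^{w^2t^2/2}Ee^{iwtF}\\
&=1+\cE\big(i\beta_1t-\beta_2t^2/2-i\beta_3t^3/6+O(|t|^{7/2})+o(1)\big).
\end{align*}
Define the continuous function
\[
\Theta(t)=\beta_0(\hat\rho(t)-1)+i\beta_1t-\beta_2t^2/2-i\beta_3t^3/6.
\]
Dividing by $\cE$ and passing to the limit, we get $|\int\vartheta\Theta\,dt|\le C\int|\vartheta|\,|t|^{7/2}dt$ for every $\vartheta$. Hence $|\Theta(t)|\le C|t|^{7/2}$ for $|t|<1/2$.

We now use the fact that the third cumulant and the large jumps act in the same direction. For $0<\varepsilon<1/4$,
\[
\frac{\beta_3\varepsilon^4}4+\beta_0\int\frac{(1-\cos\varepsilon x)^2}x\,\rho(dx)=\int_0^\varepsilon\operatorname{Im}\big(2\Theta(t)-\Theta(2t)\big)dt\le C\varepsilon^{9/2}.
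\]
Both terms on the left are nonnegative. Divide by $\varepsilon^4$ and let $\varepsilon\to0$. By Fatou's lemma, $\beta_3=0$ and $\beta_0\int x^3\rho(dx)=0$. If $\beta_0>0$, then $\rho=0$ and $\Theta(0)=-\beta_0\neq0$, which is impossible. So $\beta_0=0$, and then $\beta_1=\beta_2=0$.

By (\ref{drift}) and (\ref{b3}), each of $\gamma$, $|a|^2$, $L_0$, $b'$, $\delta'$ is $o(\cE)$. By (\ref{prime}), so are $b$ and $\delta$. Thus $\cE=o(\cE)$, which is absurd.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Lemma \ref{quant} gives the lower bound in (b), and in (c) because $d_{TV}\ge d_K$. For (a) we may assume $d_W(Z,N)\le1$, so that $E|Z-EZ|\le4$. We first show that $\cT$ is bounded by an absolute constant.

For $u\in\{1/2,1\}$, keep each large jump independently with probability $u$, and let $S_u$ be the compensated sum of those kept. Then $\X-S_u$ is centered and independent of $S_u$. So $|S_u|^2-u\cT=E[Z-EZ\,|\,S_u]$ has $L^1$ norm at most $4$. Let $\Xi$ be the sum of the squared norms of all the large jumps. Given these jumps, the mean of $|S_{1/2}|^2$ is $(|S_1|^2+\Xi)/4$. It follows that $E|\Xi-\cT|\le20$.

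The difference of two independent copies of $\Xi$ has the law of a Rademacher sum with a Poisson$(2\gamma)$ number of coefficients, each at least $1$. Khintchine's inequality gives $\gamma\le C$. Then $20\ge\cT\,\PP(\Xi=0)=\cT e^{-\gamma}$ gives $\cT\le C$.

Thus $(\mathcal C_K)$ holds with an absolute $K$, and $1\wedge\cE\le Cd_W(Z,N)$ by Lemma \ref{quant}. Finally, $\cT=EZ-b\le d_W(Z,N)+\cE$.
\end{proof}

\subsection{Sequences with four moments}

Return to the original scale, and suppose that $\X_n$ is centered with four moments. Let $R_n$ be its covariance matrix and $M_n=E[|\X_n|^2\X_n]$. The theorem can then be expressed with the ordinary bias and variance, through
\[
\bar\cE_n:=\frac{\sqrt n}\sigma|A_n-f|+\Big|\frac{v_n}{\sigma^2}-1\Big|+\frac{\tr R_n^3}{s^3}+\frac{|M_n|^2}{s^3}+\int\Big(\frac{|y|^4}{s^2}\wedge\frac{|y|^6}{s^3}\Big)d\nu_n .
\]

\begin{corollary}\label{four}
With absolute constants, $d_K(Z_n,N)+d_W(Z_n,N)\le C\bar\cE_n$. If $v_n\le\sigma^2$, or if $X$ is Gaussian, each distance is also at least $c(1\wedge\bar\cE_n)$. This includes the standardized statistic $F_n=\sqrt{n/v_n}\,(\hat f_n-A_n)$, for which the first two terms vanish.
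\end{corollary}

\begin{proof}
In the Gaussian case $\bar\cE_n=\cE_n$. In general, normalize as in Section 3.1, and put $\bar v=v_n/\sigma^2$ and $\varepsilon=\int_{|y|>1}|y|^4d\nu$. Since $d_W(Z,N)\le2+\bar\cE$, it is enough to bound $1\wedge d_W$, and we may assume $\bar v\le2$. Then $\|R\|\le1$ and $\varepsilon\le2$ by (\ref{var}), so $(\mathcal C_1)$ holds.

The matrix $R-\Sigma$ is nonnegative with trace $\cT$, and $\gamma\le\cT\le\varepsilon$. So the two bias terms differ by at most $\varepsilon$, and
\[
\varepsilon\le\bar v-(1+\delta)\le5\varepsilon,\qquad0\le\tr R^3-\tr\Sigma^3\le3\varepsilon,\qquad|M-m|^2\le2\varepsilon .
\]
Hence $\bar\cE\asymp\cE+\varepsilon$. If $\bar v\le1$, then $\varepsilon\le-\delta\le\cE$. Theorem \ref{main} gives both claims.
\end{proof}

If there are six moments, formula (\ref{kappa}) below, with $a=0$ and extended by approximation, gives $\bar\cE_n\le E[F_n^3]$ for the standardized statistic. Thus $d_K(F_n,N)+d_W(F_n,N)\le CE[F_n^3]$: the upper bound in the third moment theorem of \cite{NV} holds for all such sequences.

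To compare with (\ref{old}), define
\[
r_\beta(n)=\begin{cases}n^{3/2-3\beta}&\text{if }1/2<\beta<2/3,\\ n^{-1/2}\log n&\text{if }\beta=2/3,\\ n^{-1/2}&\text{if }\beta>2/3.\end{cases}
\]

\begin{proposition}\label{memory}
If $|E[X_iX_j]|\le C(1+|i-j|)^{-\beta}$ with $\beta>1/2$, then for $n\ge2$
\[
n^{-3/2}\tr R_n^3\le Cr_\beta(n),\qquad n^{-3/2}|M_n|^2\le Cv_n\,n^{-1/2}\sum_{k=1}^nk^{-\beta}.
\]
Suppose in addition that all covariances are nonnegative and that, for large $n$, $E[X_iX_j]\ge c(1+|i-j|)^{-\beta}$ whenever $n/2\le i,j\le n$. Then $n^{-3/2}\tr R_n^3\asymp r_\beta(n)$ for large $n$.
\end{proposition}

\begin{proof}
The trace of $R_n^3$ is a sum over triples of indices. Order a triple, and call $k\le l$ the two gaps between consecutive indices. The third distance lies between $l$ and $2l$. Hence
\[
\tr R_n^3\le Cn\sum_{0\le k\le l<n}(1+k)^{-\beta}(1+l)^{-2\beta}\asymp n^{3/2}r_\beta(n).
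\]
For the lower bound, keep the triples $(i,i+k,i+k+l)$ with $n/2\le i\le3n/4$ and $k\le l\le n/8$. The bound on $M_n$ follows from (\ref{var}), since $\|R_n\|$ is at most the largest absolute row sum.
\end{proof}

In the Gaussian case, Theorem \ref{main} and Proposition \ref{memory} give (\ref{old}) in all three distances, with a single logarithm at $\beta=2/3$.

\section{Application to fractional L\'evy Ornstein-Uhlenbeck processes}

Let $\Lambda$ be a two-sided centered L\'evy process with $E\Lambda_1^2=1$, $E\Lambda_1^4<\infty$ and L\'evy measure $\Pi$. Put
\[
c_3=\int x^3\,\Pi(dx),\qquad c_4=\int x^4\,\Pi(dx),\qquad j_n=\int x^4\Big(1\wedge\frac{x^2}{\sqrt n}\Big)\Pi(dx).
\]
For $1/2<H<3/4$, the fractional L\'evy process \cite{Mar} is
\[
G_t=C_H\int_\R\Big(\int_0^t(r-u)_+^{H-3/2}dr\Big)d\Lambda_u,
\]
where $C_H>0$ is chosen so that $G$ has the covariance of standard fractional Brownian motion. We observe, at integer times, the solution of
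\[
dX_t=-\theta X_t\,dt+dG_t,\qquad X_0=0,\qquad\theta>0.
\]
Let $k(x)=C_H\int_0^xe^{-\theta(x-r)}r^{H-3/2}dr$ for $x>0$, and $k(x)=0$ otherwise. Then
\[
X_t=\int_\R h_t(u)\,d\Lambda_u,\qquad h_t(u)=k(t-u)-e^{-\theta t}k(-u)\in[0,k(t-u)].
\]
The function $k$ is bounded, and $k(x)\asymp x^{H-3/2}$ for $x\ge1$. Therefore
\[
\varrho(l):=\int k(x)k(x+l)\,dx\asymp(1+|l|)^{2H-2},
\]
and the $1$-periodic function $D(u)=\sum_{i\in\mathbb Z}k(i-u)^2$ is bounded. The asymptotic variance of $X$ depends only on the covariance of $G$, so it has the usual value $f=\varrho(0)=H\Gamma(2H)\theta^{-2H}$, which identifies $\theta$. We take
\[
\sigma^2=2\sum_{l\in\mathbb Z}\varrho(l)^2+c_4\int_0^1D(u)^2du .
\]
In this section $n$ is large, and constants depend on $\theta$, $H$ and the law of $\Lambda$.

\begin{proposition}\label{OU}
We have $|A_n-f|\le C/n$ and $0<\sigma^2-v_n\asymp n^{4H-3}$. The last three terms of $\bar\cE_n$ have exact orders $r_{2-2H}(n)$, $c_3^2\,n^{2H-3/2}$ and $j_n$ respectively.
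\end{proposition}

\begin{proof}
From the formula for $h_t$, the entries of $R_n$ are nonnegative and
\[
0\le\varrho(i-j)-R_n(i,j)\le e^{-\theta i}\varrho(j)+e^{-\theta j}\varrho(i).
\]
This gives the bound on the bias and, by Proposition \ref{memory}, the order of $\tr R_n^3$. As $\varrho$ is square summable, it also gives $0\le\sum_{i,j\le n}\varrho(i-j)^2-\tr R_n^2\le C$. Hence
\begin{equation}\label{def1}
\sum_l\varrho(l)^2-\frac1n\tr R_n^2=\sum_l\Big(1\wedge\frac{|l|}n\Big)\varrho(l)^2+O(n^{-1})\asymp n^{4H-3}.
\end{equation}

The measure $\nu_n$ is the image of $\Pi(dx)\,du$ under $(x,u)\mapsto x\,(h_1(u),\dots,h_n(u))$. Put $D_n=\sum_{i\le n}h_i^2\le D$, so that $\int|y|^4d\nu_n=c_4\int D_n^2$. By periodicity, $\int D_n^2\le\sum_{i\le n}\int k(i-u)^2D(u)\,du=n\int_0^1D^2$. Therefore
\[
0\le n\int_0^1D^2-\int_\R D_n^2\le C\int_0^n(D-D_n)=C\sum_{i\le n}\int_i^\infty k^2\le Cn^{2H-1}.
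\]
Since $2H-2<4H-3$, this and (\ref{def1}) prove the claim on $v_n$.

On $[0,n-2]$ we have $D_n\ge c$. Together with $D_n\le C$ and $\int D_n^2\le Cn$, this shows that the jump term has order $j_n$. The $i$th coordinate of $M_n$ is $c_3\int D_nh_i$. For $i\ge n/2$ its modulus is at least $c|c_3|\int_2^ik\ge c|c_3|n^{H-1/2}$. So $|M_n|^2\ge c\,c_3^2n^{2H}$. If $c_3=0$ then $M_n=0$, and otherwise Proposition \ref{memory} gives the matching upper bound.
\end{proof}

As $v_n\le\sigma^2$ and $v_n\to\sigma^2$, Corollary \ref{four} gives the exact rates.

\begin{theorem}
Let $1/2<H<3/4$, and let $d$ be $d_K$ or $d_W$. For large $n$,
\begin{align*}
d\Big(\frac{\sqrt n}\sigma(\hat f_n-f),N\Big)&\asymp n^{-1/2}+n^{4H-3}+c_3^2\,n^{2H-3/2}+j_n,\\
d(F_n,N)&\asymp r_{2-2H}(n)+c_3^2\,n^{2H-3/2}+j_n .
\end{align*}
\end{theorem}

\begin{remark}
For Brownian $\Lambda$, the first rate is $n^{-1/2}\vee n^{4H-3}$, which appears as an upper bound in \cite{Tang}. If $c_3\ne0$, skewness contributes the square root of the variance error, and dominates it. If $E\Lambda_1^6<\infty$, then $j_n=O(n^{-1/2})$. If $\Pi(|x|>r)\asymp r^{-\alpha}$ for large $r$, with $4<\alpha<6$, then $j_n\asymp n^{1-\alpha/4}$; here the estimator has no third moment.
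\end{remark}

\section{Appendix}

We prove Proposition \ref{bounded}. All constants are absolute.

Write the Gaussian covariance of $Y$ as $\sum_jw_jw_j^\top$. Remove the Gaussian part, and replace $\nu$ by
\[
\nu|_{\{|y|>\varepsilon\}}+\frac1{2\varepsilon^2}\sum_j(\delta_{\varepsilon w_j}+\delta_{-\varepsilon w_j}).
\]
As $\varepsilon\to0$, the resulting centered vectors converge to $Y$ in law and with all moments, and the values of $L$ converge. A rescaling by a factor tending to $1$ restores the variance. The three assertions pass to the limit. So we may assume that $Y$ is the compensated sum of a Poisson process $\eta$ as in Section 2.3.

Write $\|\cdot\|_q$ for the norm of $L^q(\nu)$. Put $\ell=L^{1/3}$, so that $\|\Sigma\|\le\ell$ and $|a|^2\le\ell$. Define
\[
g(y)=|y|^2+2\ip ay,\qquad\xi(y)=\ip yY,\qquad\Delta=g+2\xi,\qquad\mu=\int g(y)\,y\,d\nu=m+2\Sigma a .
\]
Adding a point $y$ to $\eta$ increases $F$ by $\Delta(y)$. We also need
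\begin{align*}
T&=\int(g+\xi)\Delta\,d\nu=\|g\|_2^2+3\ip\mu Y+2\ip Y{\Sigma Y},\\
U&=\int(g+\xi)\Delta^2d\nu,\qquad B(y)=\ip y{3\mu+2\Sigma y+2\Sigma Y},\\
V&=\int B\Delta\,d\nu=\ip{3\mu+2\Sigma Y}{\mu+2\Sigma Y}+2\int\ip y{\Sigma y}\Delta\,d\nu .
\end{align*}
Let $\nabla_yh=h(Y+y)-h(Y)$. Apply (\ref{ibp}) with $(w,A)=(2a,I)$, and then with $(w,A)=(3\mu,2\Sigma)$:
\begin{equation}\label{two}
E[Fh(Y)]=E\int(g+\xi)\nabla_yh\,d\nu,\qquad E[(T-ET)h(Y)]=E\int B\,\nabla_yh\,d\nu .
\end{equation}
Taking $h(Y)=F$ in the first identity gives
\begin{equation}\label{one}
1=ET=\|g\|_2^2+2\tr\Sigma^2 .
\end{equation}

\begin{lemma}\label{mom}
For $2\le q\le6$ and all $x$, $\|\ip\cdot x\|_q\le\ell^{1/2}|x|$. For $3\le q\le6$,
\begin{equation}\label{m1}
\int\ip y{\Sigma y}^{q/2}d\nu\le\ell^q,\qquad\iint|\ip yz|^q\nu(dy)\nu(dz)\le\ell^q,\qquad E\|\xi\|_q^q\le C\ell^q .
\end{equation}
Moreover $\|g\|_3\le3\ell$, $|\mu|\le3\ell^{3/2}$, $E\|B\|_2^2+\Var T\le C\ell^4$ and $EU^2+EV^2\le CL^2$.
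\end{lemma}

\begin{proof}
By H\"older's inequality, it is enough to check the endpoint values of $q$. The first claim is immediate at $q=2$ and $q=6$, and it gives the bound on $g$. The bound on $\mu$ follows from its definition. The first two inequalities in (\ref{m1}) are immediate at $q=6$. At $q=3$, since $\int|\Sigma y|^2d\nu=\tr\Sigma^3$,
\[
\int\ip y{\Sigma y}^{3/2}d\nu\le\Big(\int|y|^6d\nu\Big)^{1/4}\Big(\int|\Sigma y|^2d\nu\Big)^{3/4}\le\ell^3.
\]
Next, using $|\ip yz|\le(|y|^2+|z|^2)/2$ on one factor,
\[
\iint|\ip yz|^3\nu(dy)\nu(dz)\le\int|y|^2\ip y{\Sigma y}\,d\nu\le\ell\cdot\ell^2.
\]
The third inequality follows by applying (\ref{ros}) to $|\ip y\cdot|$ and integrating in $y$.

We have $\ip\mu{\Sigma\mu}\le9\ell^4$ and $E\int\ip y{\Sigma Y}^2d\nu=\tr\Sigma^4\le\ell^4$. With (\ref{m1}) at $q=4$, this bounds $E\|B\|_2^2$. By (\ref{two}),
\[
\Var T=E\int B\,(B+2\ip y{\Sigma Y})\,d\nu\le C\ell^4 .
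\]
Finally, apply (\ref{ros}) with $q=6$ to the seminorms $x\mapsto\|\ip\cdot x\|_3$ and $x\mapsto|\Sigma x|$. We get $E\|\xi\|_3^6\le C\ell^6$ and $E|\Sigma Y|^6\le C\ell^9$. The last claim follows, because
\[
|U|\le C(\|g\|_3^3+\|\xi\|_3^3),\qquad|V|\le C(|\mu|^2+|\Sigma Y|^2+\ell^2\|\Delta\|_3).\qedhere
\]
\end{proof}

\begin{lemma}\label{ode}
Let $\phi(t)=Ee^{itF}$ and $Q=V+U/2$. For all $t$,
\[
\big|\phi'(t)+t\phi(t)+it^2E[Qe^{itF}]\big|\le C|t|^{5/2}\big(L|\phi(t)|+L^{7/6}\big).
\]
\end{lemma}

\begin{proof}
By (\ref{two}), $\phi'(t)=iE\big[e^{itF}\int(g+\xi)(e^{it\Delta}-1)d\nu\big]$. Write $e^{ix}-1=ix-x^2/2+r(x)$. Then $|r(x)|\le|x|^{5/2}$ and $|r'(x)|=|e^{ix}-1-ix|\le|x|^{3/2}$. Consequently
\[
|(g+\xi)r(t\Delta)-g\,r(tg)|\le C|t|^{5/2}|\xi|(|g|+|\xi|)^{5/2}.
\]
By H\"older's inequality with exponents $6$ and $6/5$, and Lemma \ref{mom}, the integral of the right side against $\PP\otimes\nu$ is at most $C|t|^{5/2}\ell^{7/2}$. The nonrandom quantity $\int g\,r(tg)\,d\nu$ has modulus at most $|t|^{5/2}\int|g|^{7/2}d\nu\le C|t|^{5/2}(L+L^{7/6})$, since $|y|\le3$. Thus, up to an error of the stated size,
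\[
\phi'(t)=-tE[Te^{itF}]-\frac{it^2}2E[Ue^{itF}].
\]
The second identity in (\ref{two}) and the Cauchy-Schwarz inequality give
\[
\big|E[(T-1)e^{itF}]-itE[Ve^{itF}]\big|\le|t|^{3/2}E\int|B||\Delta|^{3/2}d\nu\le C|t|^{3/2}\ell^{7/2}.
\]
Substituting this in the previous display proves the lemma.
\end{proof}

\begin{lemma}\label{decay}
There is $c_0\in(0,1)$ such that the following holds for $1\le t\le c_0/L$, with $\omega(t)=t^{-40}+t^{1/4}L^{4/3}$. We have $|\phi(t)|\le C\omega(t)$, and every polynomial $Q'$ in $Y$ of degree at most $3$ satisfies
\[
|E[Q'e^{itF}]|^2\le C\omega(t)\,E|Q'|^2 .
\]
\end{lemma}

\begin{proof}
In this range $\ell\le1$ and $\omega(t)\le2$. Put $\Psi(x)=\|e^{it(g+2\ip\cdot x)}-1\|_2$.

\emph{Step 1: $\PP(\Psi(Y)<3t/8)\le C\ell^4$.} By (\ref{one}), $2T=\int(g+\Delta)\Delta\,d\nu\le\|\Delta\|_2+\|\Delta\|_2^2$. Chebyshev's inequality gives
\[
\PP(\|\Delta\|_2<1/2)\le\PP(T<1/2)\le C\ell^4 .
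\]
Consider the seminorm
\[
\cN(x)=\inf\big\{\|u_1\|_2+t^{1/3}\|u_2\|_3:\ u_1+u_2=\ip\cdot x\big\}.
\]
By Lemma \ref{mom}, $\cN(x)\le\ell^{1/2}|x|$ and $E\,\cN(Y)\le t^{1/3}E\|\xi\|_3\le Cc_0^{1/3}$. Take $c_0$ small, and use (\ref{tal}) with $x$ a small multiple of $\ell^{-1/2}$. This gives
\[
\PP(\cN(Y)\ge1/64)\le\exp(-c\ell^{-1/2})\le C\ell^4.
\]
We may also assume $t^{1/3}\|g\|_3\le1/32$. Outside the two exceptional events, we can then write $\Delta=u_1+u_2$ with $\|u_1\|_2+t^{1/3}\|u_2\|_3\le1/16$. The function $e^{ix}-1-ix$ is $2$-Lipschitz and bounded in modulus by $|x|^{3/2}$. Therefore
\[
\|e^{it\Delta}-1-it\Delta\|_2\le2t\|u_1\|_2+t\big(t^{1/3}\|u_2\|_3\big)^{3/2}\le t/8,
\]
and $\Psi(Y)\ge t/2-t/8$.

\emph{Step 2: isolating a few small jumps.} Mark each point of $\eta$ independently with probability $p=\frac12t^{-15/8}$. Let $\eta_1$ consist of the marked points with $|y|^2\le1/t$. Its intensity is $\nu_1=p\,\nu|_{\{|y|^2\le1/t\}}$. It is independent of the $\sigma$-field $\mathcal G$ generated by the other points and their marks. Let $Y''$ be the compensated sum of $\eta_1$, so that $Y'=Y-Y''$ is $\mathcal G$-measurable.

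By (\ref{one}), $\int\ip y{\Sigma y}d\nu_1\le p\le1/t$. Also $\ip y{\Sigma y}\le1/t$ on the support of $\nu_1$. Using (\ref{ros}), we get for $q\ge2$
\begin{equation}\label{small}
\int\ip y{\Sigma y}^{q/2}d\nu_1\le t^{-q/2},\qquad E|\Sigma^{1/2}Y''|^q\le C_qt^{-q/2}.
\end{equation}
Now $|\Psi(Y)-\Psi(Y')|\le2t|\Sigma^{1/2}Y''|$. By Step 1 and (\ref{small}) with $q=80$, we have $\Psi(Y')\ge t/4$ except with probability $C\omega(t)$. Put $\Delta'=g+2\ip\cdot{Y'}$, and note that $\nu(|y|^2>1/t)\le t^3L\le c_0t^2$. If $c_0\le1/128$, then on $\{\Psi(Y')\ge t/4\}$
\begin{equation}\label{lam}
\lambda:=\int|e^{it\Delta'}-1|^2d\nu_1\ge p\,(t^2/16-4c_0t^2)\ge t^{1/8}/64 .
\end{equation}

\emph{Step 3: the interaction of these jumps.} Let $W=|Y''|^2-\sum_{y\in\eta_1}|y|^2$. Split $\eta_1$ into two independent halves by fair coins, with compensated sums $Y_1$ and $Y_2$. Then $W=4E[\ip{Y_1}{Y_2}\,|\,\eta_1]$. Both $Y_i$ have covariance at most $p\Sigma$ and satisfy the bound in (\ref{small}). Apply (\ref{ros}) to $Y_1$ given $Y_2$, and then to $Y_2$. For $q\ge4$,
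\begin{align*}
E|W|^q&\le C_q\Big(p^{q/2}E|\Sigma^{1/2}Y_2|^q+p^{q/2}\int\ip y{\Sigma y}^{q/2}d\nu_1+\iint|\ip yz|^q\nu_1(dy)\nu_1(dz)\Big)\\
&\le C_q\big((p/t)^{q/2}+t^{4-q}p^2\ell^4\big).
\end{align*}
The last term uses $|\ip yz|\le1/t$ and (\ref{m1}) with exponent $4$. Since $tp\le t^{-7/8}$ and $t^4p^2\le t^{1/4}$,
\begin{equation}\label{W}
E|tW|^q\le C_q\,\omega(t)\qquad(q\ge100).
\end{equation}

\emph{Step 4: conclusion.} Up to a $\mathcal G$-measurable term, $F$ equals $\sum_{y\in\eta_1}\Delta'(y)+W$. Replace $e^{itW}$ by $\sum_{j<100}(itW)^j/j!$. By (\ref{W}), the error has $L^1$ norm at most $C\omega(t)$, and the Taylor polynomial has $L^2$ norm at most $C$. This polynomial has degree at most $198$ in sums over $\eta_1$. Applying (\ref{expo}) to $\eta_1$, given $\mathcal G$, we obtain
\[
|E[e^{itF}|\mathcal G]|\le C\omega(t)+Ce^{-\lambda/4}.
\]
By Step 2 and (\ref{lam}), $E|E[e^{itF}|\mathcal G]|\le C\omega(t)$. This proves the first claim. The conditional expectation has modulus at most $1$, so its second moment obeys the same bound. The process of unmarked points is $\mathcal G$-measurable and $p\le1/2$. Jensen's inequality and (\ref{noise}) then give the second claim.
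\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
As $t\to0$, $\phi'(t)+t\phi(t)=-i\kappa t^2/2+O(|t|^3)$. Comparing with Lemma \ref{ode} gives $\kappa=2EQ=2EV+EU$. In particular $|\kappa|\le CL$. Explicitly,
\begin{equation}\label{kappa}
\kappa=8\tr\Sigma^3+6|\mu|^2+\int g^3d\nu+12\int g\,\ip y{\Sigma y}\,d\nu+4\iint\ip yz^3\nu(dy)\nu(dz).
\end{equation}
The double integral is the squared norm of the tensor $\int y^{\otimes3}d\nu$. So if we replace $g$ by $|y|^2$ and $\mu$ by $m$, every term is nonnegative, and the sum is at least $L-|a|^6$. We have $\|g-|y|^2\|_3\le2\ell^{1/2}|a|$ and $|\mu-m|\le2\ell|a|$. By Lemma \ref{mom} and H\"older's inequality, the replacement changes the sum by at most $C|a|\ell^{5/2}$. Since $|a|^6\le|a|\ell^{5/2}$, (\ref{P2}) follows.

Next, $|E[Qe^{itF}]-EQ|\le|t|\,E|QF|\le CL|t|$. For $|t|\le1$, Lemma \ref{ode} therefore gives
\[
(e^{t^2/2}\phi(t))'=-i\kappa t^2/2+O\big((L+L^{7/6})|t|^{5/2}\big).
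\]
Integration yields (\ref{P3}).

For (\ref{P1}) we may take $L$ small, and we check the hypotheses of Lemma \ref{smooth}. For $t\le1$, (\ref{low}) follows from Lemma \ref{ode}. For $1\le t\le2L^{-1/30}$, we have $\omega(t)\le Ct^{-39}$ and $L^{1/6}\le Ct^{-5}$. The variable $Q$ is a polynomial of degree at most $3$ in $Y$, with $EQ^2\le CL^2$. Lemmas \ref{ode} and \ref{decay} give
\[
|\phi'(t)+t\phi(t)|\le CL\big(t^2\omega(t)^{1/2}+t^{5/2}\omega(t)+t^{5/2}L^{1/6}\big)\le CLt^{-2},
\]
which is (\ref{low}). For $t\ge L^{-1/30}$, we have $\omega(t)\le2t^{1/4}L^{4/3}$. So (\ref{high}) follows from Lemma \ref{decay} with $Q'=F$.
\end{proof}

\end{document}
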